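# A Short Proof of the Joint Thresholding Bound for Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the Probel–Tropp guarantee for sparse principal components computed by joint thresholding. The argument reads the energy off the left singular vectors, one variable at a time, and finishes with a single chain of three inequalities. Under the original hypotheses, which include exact singular vectors, it also improves the guaranteed factor from $1-\varepsilon$ to $\sqrt{1-\varepsilon^2}$ whenever their error parameter $\varepsilon$ is at most one.

## 1 Energy guarantees in sparse PCA

Sparsity-constrained principal component analysis (SC.PCA) summarizes a data set with a few factors built from a few variables. Let $X$ be a nonzero $n\times p$ data matrix with one column per variable, and fix integers $1\le k\le s\le p$. The task is to make the energy $\|XW\|_{\mathrm F}$ large, where the $p\times k$ matrix $W$ has orthonormal columns and at most $s$ nonzero rows. Throughout, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm and $\|\cdot\|$ is the spectral norm.

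Probel and Tropp [1] select the variables by thresholding the rows of the matrix $V$ of $k$ dominant right singular vectors. Write $R$ for the sum of the Euclidean norms of the rows of $V$. Their main result [1, Thm. 2.3] says that the output $W$ satisfies

$$
\|XW\|_{\mathrm F}\ \ge\ (1-\varepsilon)\,\|XV\|_{\mathrm F},
\qquad\text{where}\qquad
\varepsilon=\frac{R}{2\sqrt s}\cdot\frac{\|X\|}{\|XV\|_{\mathrm F}} .
\tag{1.1}
$$

Their proof treats the discarded rows of $V$ as a perturbation. It separates them with the triangle inequality and bounds them with a lemma about decreasing sequences.

### 1.1 Proposal

The proof in Section 2 works on the other side of the data matrix. It rests on two observations.

1. Deleting variables damages the right singular vectors, but the left singular vectors remain an orthonormal test family for the reduced matrix. The squared energy they capture is an exact sum over the variables, so there is no perturbation to estimate.
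2. When $\|X\|=1$, the contribution of a discarded variable is at most its own row norm times the row norm of *any* retained variable. These products are cross terms in $R^2$.

Section 3 examines tightness and is not needed for the proof. Section 4 credits the earlier work behind both observations.

## 2 Joint thresholding

Figure 1 restates the algorithm from [1].

> **Input.** The matrix $X$ and the integers $k$ and $s$.
>
> 1. Choose a $p\times k$ matrix $V$ with orthonormal columns that maximizes $\|XV\|_{\mathrm F}$.
> 2. Let $r_i$ be the Euclidean norm of row $i$ of $V$. Let $S$ index the $s$ largest of these numbers, with ties broken arbitrarily.
> 3. Let $P_S$ be the coordinate projector onto $S$. Choose a $p\times k$ matrix $W$ with orthonormal columns, supported on the rows in $S$, that maximizes $\|XP_SW\|_{\mathrm F}$.
>
> **Output.** The sparse factors $W$.

Figure 1: SC.PCA by Joint Thresholding.

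### 2.1 Conventions

The only background needed is the variational description of singular vectors, due to Ky Fan [2, 3], which also underlies Steps 1 and 3.

> Among matrices $Q$ with $k$ orthonormal columns, the maximum of $\|MQ\|_{\mathrm F}^2$ is the sum of the $k$ largest squared singular values of $M$. It is attained exactly when the range of $Q$ is spanned by $k$ dominant right singular vectors of $M$.

Since $M$ and $M^*$ have the same singular values, testing on the left gives the same maximum as testing on the right.

Append zero rows to $X$, if necessary, so that $n\ge k$. Multiplying $V$ on the right by a unitary matrix changes neither $r_i$ nor $\|XV\|_{\mathrm F}$, so we take its columns to be singular vectors. Let $U$ hold the $k$ matching left singular vectors, and let $\Sigma$ be the diagonal matrix of matching singular values. Thus $U^*X=\Sigma V^*$.

### 2.2 Analysis of algorithm

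**Theorem 2.1 (Joint thresholding)** *Let $X\ne0$, let $V$ and $W$ be computed as in Figure 1, and put $R=\sum_i r_i$. Then*

$$
\|XV\|_{\mathrm F}^2\ \le\ \|XW\|_{\mathrm F}^2+\frac{R^2}{4s}\,\|X\|^2 .
\tag{2.1}
$$

*In particular, (1.1) holds.*

**Proof.** Scale so that $\|X\|=1$, and let $q_j$ be the norm of column $j$ of $U^*X=\Sigma V^*$. Then $q_j\le r_j$, and

$$
\sum_j q_j^2=\|XV\|_{\mathrm F}^2,
\qquad
\sum_{j\in S}q_j^2=\|U^*XP_S\|_{\mathrm F}^2\le\|XW\|_{\mathrm F}^2,
\tag{2.2}
$$

because $W=P_SW$ attains the variational maximum for $XP_S$. Hence

$$
R^2\ \ge\ 4\sum_{i\in S}\sum_{j\notin S}r_ir_j
\ \ge\ 4s\sum_{j\notin S}q_j^2
\ \ge\ 4s\left(\|XV\|_{\mathrm F}^2-\|XW\|_{\mathrm F}^2\right).
\tag{2.3}
$$

The first step is $(x+y)^2\ge4xy$, the second is $r_i\ge r_j\ge q_j$, and the third is (2.2). This proves (2.1). Taking square roots gives $\|XV\|_{\mathrm F}\le\|XW\|_{\mathrm F}+R/(2\sqrt s)$, which is (1.1). □

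The argument differs from the one in [1] in three respects.

**1) What is removed.** There is no error matrix $XP_{S^c}V$, so there is no matrix triangle inequality and no Frobenius bound for a product. There is also no rearranged sequence, and no threshold value to compare first with the tail and then with the head. The two displays (2.2) and (2.3) do the work of the lemma, the corollary and the main proof in [1].

**2) What is gained.** For $\varepsilon\le1$, inequality (2.1) reads

$$
\|XW\|_{\mathrm F}\ \ge\ \sqrt{1-\varepsilon^2}\;\|XV\|_{\mathrm F}.
\tag{2.4}
$$

For fixed $X$ and $k$, the bound on the relative loss therefore falls like $s^{-1}$ instead of $s^{-1/2}$. For $\varepsilon>1$, both (1.1) and (2.1) are vacuous.

**3) What is used.** The identity $U^*X=\Sigma V^*$ relies on Step 1 being solved exactly, as the theorem in [1] assumes. The argument of [1] does not use that hypothesis, so it also covers approximate singular vectors. No such extension is claimed for (2.1).

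**Remark.** Read literally, the optimization problems displayed in [1, Fig. 1] permit two degenerate choices. The theorem covers both.

First, Step 2 may return fewer than $s$ indices. This happens only if $r_j=0$ for every $j\notin S$. Both middle terms of (2.3) then vanish, and the chain still holds.

Second, if the support condition in Step 3 is dropped, a maximizer $W$ may have nonzero rows outside $S$. This requires $\operatorname{rank}(XP_S)<k$, in which case the range of $W$ contains the range of $(XP_S)^*$. Let $Q=P_SQ$ be an orthonormal basis for the latter space. Then

$$
\|XW\|_{\mathrm F}\ge\|XQ\|_{\mathrm F}=\|XP_S\|_{\mathrm F}\ge\|U^*XP_S\|_{\mathrm F},
$$

so (2.2) remains valid.

## 3 When the bound is tight

Two families of examples show how little slack the proof leaves. Both use the freedom to resolve ties in Steps 1 and 2.

### 3.1 The improved factor

No continuous function of $\varepsilon$ alone can improve on (2.4) at any point of $(0,1)$.

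**Proposition 3.1** *For each $\eta\in(0,1)$, there is a sequence of inputs with $k=2$ for which, with ties resolved suitably, $\varepsilon^2\to\eta$ and $\|XW\|_{\mathrm F}=\sqrt{1-\eta}\,\|XV\|_{\mathrm F}$.*

**Proof.** For an integer $m\ge\eta/(1-\eta)$, let $u\in\mathbb R^{m+1}$ be the unit vector with first entry $\sqrt{1-\eta}$ and all other entries $\sqrt{\eta/m}$. Set

$$
X=\begin{bmatrix}u^*&0\end{bmatrix},\qquad
V=\begin{bmatrix}u&0\\0&u\end{bmatrix},\qquad s=m+2 .
$$

Since $\|XV\|_{\mathrm F}=\|X\|_{\mathrm F}=\|X\|=1$, the matrix $V$ solves Step 1. Step 2 may select the first row together with the whole second block. Then $\|XW\|_{\mathrm F}=\sqrt{1-\eta}$, while

$$
\varepsilon=\frac{\sqrt{1-\eta}+\sqrt{\eta m}}{\sqrt{m+2}}\longrightarrow\sqrt\eta
\qquad\text{as } m\to\infty. \qquad\square
$$

### 3.2 The scalar inequality

When $q_j=r_j$, the first two steps of (2.3) prove the tail bound of [1, Lem. 2.1] for the row norms. Some overlap of this kind is unavoidable, because the tail bound is a special case of (1.1).

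**Proposition 3.2** *The validity of (1.1), for all inputs and all resolutions of ties, implies*

$$
\Big[\sum_{i>t}a_i^2\Big]^{1/2}\le\frac1{2\sqrt t}\sum_i a_i
\qquad\text{for } a_1\ge\dots\ge a_d\ge0 \text{ and } 1\le t<d .
\tag{3.1}
$$

**Proof.** By continuity and homogeneity, we may assume that the $a_i$ are integers, each at least $2$. Put $\alpha=\sum_{i\le t}a_i^2$, $\beta=\sum_{i>t}a_i^2$ and $N=\alpha\beta$. Stack $\beta$ copies of $(a_1,\dots,a_t)/\sqrt N$ into a column $h$, and stack $\alpha$ copies of $(a_{t+1},\dots,a_d)/\sqrt N$ into a column $g$. Both are unit vectors. With $\otimes$ denoting the Kronecker product, set

$$
V=\begin{bmatrix}\mathbf I_\alpha\otimes h&0\\0&\mathbf I_\beta\otimes g\end{bmatrix},\qquad
X=\begin{bmatrix}0&\mathbf I_\beta\otimes g^*\end{bmatrix},\qquad
k=\alpha+\beta,\qquad s=Nt\ge k .
$$

Here $\|X\|=1$ and $\|XV\|_{\mathrm F}=\|X\|_{\mathrm F}=\sqrt\beta$, so $V$ solves Step 1. Each index $i$ contributes $N$ rows of norm $a_i/\sqrt N$, so $R=\sqrt N\sum_i a_i$. Step 2 may select the $s$ rows of the first block, which forces $XW=0$. Now (1.1) reads $\sqrt\beta\le R/(2\sqrt s)$, and this is (3.1). □

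## 4 Previous proofs and theory

The original argument [1] is the only earlier proof of (1.1) known to us, and we have not seen (2.1) stated before. The ingredients have precedents of three kinds.

**1) Tail bounds.** Probel and Tropp take (3.1) from Gilbert, Strauss, Tropp and Vershynin [4, Lem. 7]. Estimates of this type are usually named after Stechkin; see [5, Ch. 2] and [6]. The idea of applying the arithmetic–geometric mean inequality to the head and tail sums comes from the proof in [1]. The chain (2.3) keeps that idea and compares the cross terms directly with the lost energy.

**2) Separating the variables.** Passing to the left side of the data matrix makes the objective a sum over variables. This device underlies the algorithms of d'Aspremont, Bach and El Ghaoui [7] and of Journée, Nesterov, Richtárik and Sepulchre [8]. For $k=1$, the inequality in (2.2) appears within the analysis of eigenvector truncation by Chan, Papailiopoulos and Rubinstein [9, Sec. 2.2].

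For general $k$, the closest work is by Tian, Nie and Li [10]. They solve the problem for covariance matrices of rank at most $k$ by selecting the largest diagonal entries, and they treat other covariance matrices through low-rank minorants. The numbers $q_j^2$ are the diagonal entries of the minorant $V\Sigma^2V^*$ of $X^*X$, so (2.2) is implicit in their approach.

**3) Leverage scores.** The numbers $r_i^2$ are the rank-$k$ leverage scores of $X$. Papailiopoulos, Kyrillidis and Boutsidis [11] analyze selection of the largest scores for the column subset selection problem. Chowdhury, Drineas, Woodruff and Zhou [12] threshold leverage scores to obtain one sparse component with an additive error guarantee. These results concern objectives or benchmarks different from those in (1.1).

## References

[1] C. J. Probel and J. A. Tropp. Large-scale PCA with sparsity constraints. ACM Technical Report 2011-02, California Inst. Tech., Aug. 2011.

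[2] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA*, 35:652–655, 1949.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. One sketch for all: Fast algorithms for compressed sensing. In *Proc. 39th ACM Symp. Theory of Computing*, 2007.

[5] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[6] T. Jahn and T. Ullrich. On the optimal constants in the two-sided Stechkin inequalities. arXiv:2006.07441, 2020.

[7] A. d'Aspremont, F. Bach, and L. El Ghaoui. Optimal solutions for sparse principal component analysis. *J. Mach. Learn. Res.*, 9:1269–1294, 2008.

[8] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *J. Mach. Learn. Res.*, 11:517–553, 2010.

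[9] S. O. Chan, D. Papailiopoulos, and A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950, 2015.

[10] L. Tian, F. Nie, and X. Li. Learning feature sparse principal subspace. arXiv:1904.10155, 2019.

[11] D. Papailiopoulos, A. Kyrillidis, and C. Boutsidis. Provable deterministic leverage score sampling. arXiv:1404.1530, 2014.

[12] A. Chowdhury, P. Drineas, D. P. Woodruff, and S. Zhou. Approximation algorithms for sparse principal component analysis. arXiv:2006.12748, 2020.
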